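# The Minimax MISE for a Conditional Distribution Function at a Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far any estimator of a conditional distribution function can improve on the local linear and smoothed local linear estimators of Hansen (2004). The regressor is scalar and fixed at an interior point, and the criterion is mean integrated squared error (MISE). Given bounds on the integrated variance and the integrated squared curvature, we find the exact asymptotic minimax MISE over all estimators. It is 95.1% of the optimized local linear MISE for the normal kernel. A linear estimator attains it, in contrast with pointwise estimation of a conditional mean. The explanation lies in the tails. Near any nondegenerate distribution with a finite mean, nonlinear estimators lower the minimax linear risk by a fraction of exact order $\operatorname{tr}Q^3/\operatorname{tr}Q^2$, where $Q$ is the trace-normalized covariance operator of the empirical process. This fraction is always positive, but it tends to zero along Student distributions as the degrees of freedom fall to one.

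## 1 Introduction

The local linear estimator of a conditional distribution function $F(y\mid x)$, at a fixed $x$ and with bandwidth $b$, has asymptotic MISE

$$\frac{RV}{gnb}+\frac{b^4V_1}{4}. \tag{1}$$

Here $R$ is the roughness of the unit-variance kernel, $g$ is the design density at $x$, $V=\int F(1-F)\,dy$ and $V_1=\int(\partial_x^2F)^2dy$. See Hall, Wolff and Yao (1999). Hansen (2004) adds smoothing in $y$. His expansion has further terms, one of which involves the roughness $V_3=\int(\partial_y^2F)^2dy$. This paper determines how far (1) can be lowered, uniformly in $F$, by any method.

Minimax rates for this loss, averaged over $x$, are given by Pic, Dombry, Naveau and Taillardat (2023) and by Kunkel, Trabs and Gneiting (2026). Exact constants of the type found by Pinsker (1980) are available for conditional densities when the loss is integrated over both variables (Efromovich, 2007).

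At a fixed $x$, the closest work concerns scalar regression. There linear estimators are within a factor 1.25 of minimax (Donoho and Liu, 1991; see Fan, 1993, for the local linear estimator). Zhao (1997) found the best linear estimator under a bound on the second derivative. However, linear estimators can be strictly improved in such problems (Sacks and Strawderman, 1982), and to our knowledge the minimax constant is unknown.

We show that for distribution functions the constant can be found (Theorem 4). The main step is Theorem 2, which measures the advantage of nonlinear estimators at every distribution, up to absolute constants.

Our data are a random sample $(Y_i,X_i)\in\mathbb R\times\mathbb R$, $i\le n$. The density of $X$ is fixed and may be used by the estimators. It has a finite fourth moment and is continuous at $x$, with value $g>0$. Write $F_z=F(\cdot\mid z)$, and let $\|\cdot\|$ and $\|\cdot\|_1$ be the norms of $L^2(dy)$ and $L^1(dy)$. For a distribution function $G$ put

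$$V(G)=\int G(1-G)\,dy,\qquad V_3(G)=\int (G'')^2dy .$$

Thus $V(G)<\infty$ exactly when $G$ has a finite mean. We set $V_3(G)=\infty$ unless $G$ has an absolutely continuous density.

Fix $v_1>0$. We always require that $z\mapsto F_z-F_x$ be twice continuously differentiable as a map into $L^2$, with $\|F^{(2)}_z\|^2\le v_1$ for all $z$. Among such $F$ define the global and local classes

$$\mathcal F(v)=\{F:\sup_zV(F_z)\le v\},\qquad \mathcal F_\delta(G)=\{F:\sup_z\|F_z-G\|_1\le\delta\}.$$

Note that $\mathcal F_\delta(G)\subset\mathcal F(V(G)+\delta)$. The minimax MISE of a class is

$$M_n(\mathcal F)=\inf_{\tilde F}\sup_{F\in\mathcal F}E\|\tilde F-F_x\|^2,$$

where the infimum is over all estimators. The letters $c$ and $C$ denote positive constants which may change from line to line. The symbol $\asymp$ means that a ratio lies between two positive absolute constants.

Sections 2 and 3 treat linear and nonlinear estimators. Section 4 relates the difference between them to tails and smoothness. Section 5 gives the minimax constant, and Section 6 is a conclusion. All proofs are in the Appendix.

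## 2 Linear Estimators

The relevant kernel is a spline from the control problem of Fuller (1960), used in statistics by Zhao (1997) and Leonov (1999). Let $r\approx0.2421$ be the smaller root of $r+1/r=(3+\sqrt{33})/2$, and let $d=\sqrt{1+r^2}$. Define an even function by

$$\varphi(t)=\begin{cases}1-t^2/2,&0\le t\le d,\\ (2d-t)^2/2-r^2,&d\le t\le2d,\end{cases}\qquad \varphi(2d+rt)=-r^2\varphi(t)\quad(t\ge0),$$

with $\varphi(t)=0$ for $|t|\ge2d/(1-r)\approx2.72$. It is continuously differentiable, $|\varphi''|\le1$ almost everywhere, and

$$I=\int\varphi=\frac{2d(1-r^2)}{1+r^3},\qquad A=\int\varphi^2=\frac{d(23-14r^2+23r^4)}{15(1-r^5)}\approx1.5280 .$$

Given $v>0$, set

$$b=\left(\frac{4v}{Agnv_1}\right)^{1/5},\qquad a=\sqrt{v_1}\,b^2,\qquad \rho_n(v)=\frac{a^2}{5}=\frac15\left(\frac{4v}{Agn}\right)^{4/5}v_1^{1/5}. \tag{2}$$

Let $t_i=(X_i-x)/b$, and let $E_n$ be the event

$$\sup_{|t|\le3}\left|\frac{\#\{i:-3\le t_i\le t\}}{ngb}-(t+3)\right|\le\eta_n .$$

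By Bernstein's inequality we can choose $\eta_n\to0$ so slowly that $P(E_n^c)=O(n^{-2})$. For a Lipschitz function $q$ supported in $[-3,3]$, define on $E_n$

$$\hat F[q](y)=\sum_{i=1}^nq_i1(Y_i\le y),\qquad q_i=\frac{q(t_i)+\hat\beta_0+\hat\beta_1t_i}{ngb}\,1(|t_i|\le3).$$

Here $\hat\beta_0$ and $\hat\beta_1$ are chosen so that $\sum q_i=\int q$ and $\sum q_it_i=\int tq$. Our linear estimator is $\hat F=\hat F[\varphi/I]$ on $E_n$, and $\hat F(y)=1(Y_1\le y)$ otherwise.

Call an estimator *linear* if it has the form $\sum_ik_i(y,Y_i)$, where the functions $k_i$ may depend on $X_1,\dots,X_n$. This covers all four estimators in Hansen (2004), with any kernels and any bandwidths not chosen from the $Y_i$.

**Theorem 1** *Let $0<v<\infty$.*

*(a) $\sup_{F\in\mathcal F(v)}E\|\hat F-F_x\|^2\le(1+o(1))\rho_n(v)$.*

*(b) If $V(G)=v$ and $\delta>0$, every sequence of linear estimators has maximal MISE at least $(1+o(1))\rho_n(v)$ over $\mathcal F_\delta(G)$.*

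Part (a) is a routine extension of the scalar theory. Part (b) shows that smoothing in $y$ with such bandwidths cannot lower the leading term uniformly, even in a small neighborhood of a given distribution.

## 3 Nonlinear Estimators

For $0<V(G)<\infty$, define

$$\gamma(G)=1-\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac{M_n(\mathcal F_\delta(G))}{\rho_n(V(G))}.$$

By Theorem 1, this is the fraction of the minimax linear risk near $G$ which nonlinear estimators can remove. Let $Q$ be the operator on $L^2$ with kernel

$$Q(y,y')=\frac{G(\min(y,y'))-G(y)G(y')}{V(G)} .$$

It is nonnegative and has trace one. Put

$$\kappa(G)=\frac{\operatorname{tr}Q^3}{\operatorname{tr}Q^2}.$$

This index is invariant to location and scale. It equals $1$ for a two-point distribution and $4/7$ for a uniform distribution.

**Theorem 2** *There are absolute constants $c,C>0$ such that, for every $G$ with $0<V(G)<\infty$,*

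$$c\,\kappa(G)\le\gamma(G)\le C\,\kappa(G).$$

*Moreover, for every $\delta>0$,*

$$\liminf_{n\to\infty}\frac{M_n(\mathcal F_\delta(G))}{\rho_n(V(G))}\ge1-C\kappa(G). \tag{3}$$

Thus linear estimators are inefficient to first order at every such $G$. The improvement is obtained by adding to $\hat F$ a nonlinear function of an estimate of the curvature. The resulting estimator is given in (15), and it uses $G$ only through $V(G)$ and $Q$.

Pinsker's (1980) idea is that linear estimators become efficient when the noise is spread over many directions. Theorem 2 identifies $1/\kappa$ as the effective number of directions. The usual argument truncates a Gaussian prior and loses a fraction of order at least $(\operatorname{tr}Q^2)^{1/2}$, which can be much larger than $\kappa$. We instead condition the prior on its norm and bound the information that the norm reveals.

## 4 Tails and Smoothness

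The index $\kappa$ is small when $V$ is spread over many scales of $y$, as it is for tails close to $1/|y|$. A bound on $V_3$ limits this spreading, because it forces the center of the distribution to have a minimum width.

**Theorem 3** *(a) If $G$ is the Student distribution with $\nu\in(1,2]$ degrees of freedom, then $\gamma(G)\asymp\kappa(G)\asymp\nu-1$.*

*(b) There is an absolute constant $K$ such that, whenever $v^3v_3\ge K$,*

$$\inf\{\gamma(G):V(G)=v,\ V_3(G)\le v_3\}\asymp(v^3v_3)^{-1/2}.$$

*This order is attained by rescaling a mixture of a normal and a Student distribution.*

By part (b), smoothness of $G$ guarantees a proportional gain which does not vanish as $n\to\infty$. By Theorem 1(b), linear smoothing does not deliver that gain.

## 5 The Minimax MISE

**Theorem 4** *Let $0<v<\infty$.*

*(a) As $n\to\infty$,*

$$M_n(\mathcal F(v))=(1+o(1))\,\frac15\left(\frac4A\right)^{4/5}\left(\frac{v}{gn}\right)^{4/5}v_1^{1/5},\qquad \frac15\left(\frac4A\right)^{4/5}\approx0.4319 .$$

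*(b) Let $K_n\to\infty$, however slowly. The same formula holds for the subclass of infinitely differentiable $F\in\mathcal F(v)$ such that $V_3(F_z)\le K_n$ and $|\partial_y^j\partial_z^kF(y\mid z)|\le K_n$ for all $y,z$ and all $j,k\le4$.*

*(c) For the subclass of $\mathcal F(v)$ with $\sup_zV_3(F_z)\le v_3$, where $v_3$ is fixed and $v^3v_3$ exceeds an absolute constant, the minimax MISE is at least $(1-C(v^3v_3)^{-1/2}+o(1))\rho_n(v)$, with $C$ absolute.*

At $V=v$ and $V_1=v_1$, the minimum of (1) over $b$ has the same form as in (a), with constant $\frac54R^{4/5}$. This is $0.4542$ for the normal kernel used by Hansen, and $0.4364$ for the Epanechnikov kernel. The largest reductions of these values that any estimator can guarantee over $\mathcal F(v)$ are therefore 4.9% and 1.0%.

Hansen's expansion assumes four continuous derivatives, which might suggest that the rate $n^{-8/9}$ is available. Part (b) shows that slowly growing uniform bounds on these derivatives improve neither the rate nor the constant. A bound on $\int(\partial_z^4F)^2dy$ is a different assumption, and part (b) does not cover it.

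## 6 Conclusion

Under bounds on $V$ and $V_1$, a linear estimator is asymptotically minimax and the optimized local linear formula is within five percent of the minimax MISE. The least favorable distributions have very heavy tails. Near a given distribution there is a further first-order gain, of order $\kappa(G)$, and it requires a nonlinear estimator.

We have not computed the constants $c$ and $C$, so the results do not give a numerical value for this gain at, say, the normal distribution. Our estimators also take $v$, $v_1$ and, in Theorem 2, $Q$ as known. Choosing these from the data remains to be studied.

## 7 Appendix: Proofs

We use two standard facts.

First, all $L^p$ norms with $1\le p<\infty$ are equivalent, with constants depending only on the exponents, for norms of centered Gaussian vectors and for Gaussian polynomials of degree two (Ledoux and Talagrand, 1991, Chapter 3).

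Second, suppose that a sequence of models indexed by $\theta$ in a closed Euclidean ball is locally asymptotically normal with nonsingular information matrix $\mathcal I$. Then the lower limit of the minimax squared error risk for $\theta$ is at least the minimax risk over that ball in the model $N(\theta,\mathcal I^{-1})$. This follows from van der Vaart (1998, Theorems 9.3 and 9.4), after projecting the estimators onto the ball.

We write $\lambda$ for the largest eigenvalue of $Q$. Since $\operatorname{tr}Q=1$, the Cauchy–Schwarz inequality gives

$$\operatorname{tr}Q^2\le(\operatorname{tr}Q^3)^{1/2}\le\kappa\le\lambda\le(\operatorname{tr}Q^2)^{1/2}. \tag{4}$$

The proofs rest on three lemmas. The first records known properties of Fuller's spline. Let $W(t)=\int_{|t|}^\infty(s-|t|)\varphi(s)\,ds$. For a scalar or $L^2$-valued function $\Gamma$ with a Lipschitz derivative, Taylor's formula gives

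$$\int\varphi\,\Gamma=I\,\Gamma(0)+\int W\,\Gamma''. \tag{5}$$

**Lemma 1** *$W>0$ on $[-1,1]$, $I=5A/4$ and $\int|W|=I/5$.*

**Proof.** On $t>0$ we have $W''=\varphi$, $W'(0+)=-I/2$ and $W(2d+rt)=-r^4W(t)$. Expanding from $0$ and from $2d$ gives

$$W(d)=W(0)-\frac{Id}{2}+\frac{d^2}{2}-\frac{d^4}{24}=-r^4W(0)-\frac{r^3Id}{2}-\frac{r^2d^2}{2}+\frac{d^4}{24}.$$

Eliminating $W(0)$,

$$(1+r^4)W(d)=d^2(1-r^2)\left[\frac{1-10r^2+r^4}{24}-\frac{r^3}{1-r+r^2}\right].$$

With $z=r+1/r$, the bracket vanishes when $(z+2)(z^2-3z-6)=0$. Hence $W(d)=0$.

Also $W'(d)=-I/2+d-d^3/6\approx-0.108$. Since $W$ is convex on $[0,d]$, it is positive on $[0,d)$. On $[d,2d]$ the function $W'$ is concave and goes from a negative to a positive value, while $W(2d)<0$. Thus $W<0$ on $(d,2d]$. By self-similarity, $W\varphi''=-|W|$ almost everywhere.

Apply (5) to $\Gamma(t)=s^{-2}\varphi(st)$. This gives

$$s^{-2}\left(\int\varphi(t)\varphi(st)\,dt-I\right)\ge-\int|W|,$$

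with equality at $s=1$. Hence $\int|W|=I-A$. The derivative of the left side at $s=1$ must vanish, so $2(I-A)-A/2=0$. ∎

The second lemma is the source of the lower bounds. For $\ell_1,\dots,\ell_J>0$, let $m_\ell(s)$ be the minimax squared error risk in the model $N(\theta,\operatorname{diag}\ell)$ over $|\theta|^2\le s$.

**Lemma 2** *If $\sum\ell_k\le1$ and $\kappa_\ell=\sum\ell_k^3/\sum\ell_k^2$, then for an absolute constant $C$,*

$$m^*:=\sup_{\beta>0}\beta^{-1}m_\ell(4\beta^5)\ge\frac45\sum\ell_k-C\kappa_\ell .$$

**Proof.** Let $\Lambda$ be diagonal, with entries $\ell_1,\dots,\ell_J$ followed by fourteen copies of $\kappa_\ell$. Then $\operatorname{tr}\Lambda^3/\operatorname{tr}\Lambda^2=\kappa_\ell$. Draw $\theta\sim N(0,4\Lambda)$ and $Z\mid\theta\sim N(\theta,\Lambda)$. The residual $e=\theta-4Z/5$ is independent of $Z$ and has covariance $\Sigma=4\Lambda/5$. Put $S=|\theta|^2$ and $D=\theta'\Sigma\theta$. We claim that

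$$E\,|E(e\mid Z,S)|^2\le C\kappa_\ell. \tag{6}$$

Let $f(Z,S)$ be smooth with compact support, and let $f_S$ be its derivative in $S$. Gaussian integration by parts, conditionally on $Z$, gives $E(ef)=2E(\Sigma\theta f_S)$. For a scalar function $h(\theta)$ it also gives

$$E(e'\theta\,hf)=E\left[(\operatorname{tr}\Sigma)hf+(\Sigma\theta)'\nabla h\,f+2Dhf_S\right].$$

Take for $h$ each coordinate of $\Sigma\theta/D$ in turn. This is legitimate because $\theta h$ is bounded and has the integrable gradient $O(1/|\theta|)$. Comparing the two identities yields $E(ef)=E(\xi f)$, where

$$\xi=(e'\theta-\operatorname{tr}\Sigma)\frac{\Sigma\theta}{D}-\frac{\Sigma^2\theta}{D}+\frac{2|\Sigma\theta|^2\,\Sigma\theta}{D^2}.$$

Therefore $E(e\mid Z,S)=E(\xi\mid Z,S)$. Since $|\Sigma\theta|^2\le\|\Sigma\|D$,

$$|\xi|\le\left(|e'\theta-\operatorname{tr}\Sigma|+3\|\Sigma\|\right)\cdot|\Sigma\theta|\cdot D^{-1}.$$

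The first two factors have $L^6$ norms at most $C(\operatorname{tr}\Lambda^2)^{1/2}$ and $C(\operatorname{tr}\Lambda^3)^{1/2}$. By Hölder's inequality, (6) follows if the third has $L^6$ norm at most $C/\operatorname{tr}\Lambda^2$.

Write $D=\frac{16}5(\operatorname{tr}\Lambda^2)D_0$. Here $D_0=\sum\pi_kN_k^2$, the $N_k$ are independent standard normal, and $\pi_k=\Lambda_{kk}^2/\operatorname{tr}\Lambda^2$. Then $Ee^{-uD_0}=\prod(1+2u\pi_k)^{-1/2}$ for $u\ge0$. There are two cases.

- If $\max\ell_k^2\le\sum\ell_k^2/14$, then every $\pi_k\le1/14$. Concavity of the logarithm bounds the product by $(1+u/7)^{-7}$.
- Otherwise $\kappa_\ell^2\ge14^{-3}\sum\ell_k^2$. Since $\operatorname{tr}\Lambda^2\le15\sum\ell_k^2$, the last fourteen $\pi_k$ exceed an absolute constant, and the product is at most $(1+cu)^{-7}$.

In both cases $ED_0^{-6}=\frac1{120}\int_0^\infty u^5Ee^{-uD_0}du\le C$. This proves (6).

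Given $S$, the first $J$ coordinates of $\theta$ lie in the ball of squared radius $S$, so their conditional Bayes risk is at most $m_\ell(S)$. By (6), their Bayes risk given $(Z,S)$ is at least $\frac45\sum\ell_k-C\kappa_\ell$. Jensen's inequality now gives

$$\frac45\sum\ell_k-C\kappa_\ell\le Em_\ell(S)\le m^*E(S/4)^{1/5}\le m^*(1+14\kappa_\ell)^{1/5},$$

and the lemma follows. ∎

The third lemma constructs the nonlinear correction. Fix $\tau>0$ and put $\sigma^2=\operatorname{tr}Q^2$. For $T,T_1,T_2,T_3\in L^2$ define

$$\chi(T)=\|T\|^2-1-\tau^2,\qquad f(T)=\frac1{\sigma^2+\langle T,QT\rangle+\chi(T)^2},$$

$$\Psi(T_1,T_2,T_3)=f(T_3)\left(\chi(T_2)QT_1+\alpha_1Q^2T_1\right)-\alpha_2\frac{\kappa}{\sigma^2}QT_1. \tag{7}$$

**Lemma 3** *There are positive $\alpha_1,\alpha_2,c,C$, depending only on $\tau$, with the following property. Let $\|\mu\|\le\tau$ and $T_j=\mu+\zeta_j$, with $\zeta_1,\zeta_2,\zeta_3$ independent $N(0,Q)$. Then for some number $m\ge\kappa$,*

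$$\mathcal L\Psi:=E\left\langle\zeta_1+\zeta_2+\zeta_3-\frac{\mu}{\tau^2},\Psi\right\rangle\ge cm-C(\tau^2-\|\mu\|^2),\qquad E\|\Psi\|^2\le Cm.$$

**Proof.** Put

$$\omega=\|\mu\|^2-\tau^2,\qquad p=\langle\mu,Q\mu\rangle,\qquad p_2=\|Q\mu\|^2,\qquad N=\sigma^2+p+\omega^2.$$

For $T=\mu+\zeta$ with $\zeta\sim N(0,Q)$,

$$E\chi=\omega,\qquad E\chi^2=\omega^2+4p+2\sigma^2,\qquad E(\zeta\chi)=2Q\mu,\qquad E\|QT\|^2=p_2+\kappa\sigma^2 .$$

We first show that

$$Ef\ge\frac1{5N},\qquad Ef^2\le\frac{C}{N^2}. \tag{8}$$

The first bound follows from $E(1/f)\le5N$. For the second, let

$$\Xi=1+\frac{\|Q^{1/2}\zeta\|}{\sigma}+\frac{|\|\zeta\|^2-1|}{\sigma}+\frac{|\langle\mu,\zeta\rangle|}{\sqrt p},$$

omitting the last term if $p=0$. Then $E\Xi^8\le C$. Each of $\sigma$, $\|Q^{1/2}T\|$ and $|\chi|$ is at most $f^{-1/2}$. Hence

$$\sqrt p\le\|Q^{1/2}T\|+\sigma\Xi\le2\Xi f^{-1/2},\qquad|\omega|\le|\chi|+(2\sqrt p+\sigma)\Xi\le6\Xi^2f^{-1/2}.$$

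Thus $f\le41\Xi^4/N$, which proves (8).

Let $w=E(\zeta f)$. By (8), $|\langle w,u\rangle|\le C\langle u,Qu\rangle^{1/2}/N$ for all $u$. Note also that $\langle\mu,Q^3\mu\rangle\le\sigma^2p\le N^2$ and $\langle\mu,Q^5\mu\rangle\le\lambda^3p_2\le\kappa\sigma^2p_2$. By independence,

$$\mathcal L\big(f(T_3)\chi(T_2)QT_1\big)=Ef\cdot\left[\omega\left(\sigma^2-\frac p{\tau^2}\right)+2p_2\right]+\omega\langle w,Q\mu\rangle\ge\frac{2p_2}{5N}-C|\omega|,$$

$$\mathcal L\big(f(T_3)Q^2T_1\big)=Ef\cdot\left(\kappa\sigma^2-\frac{p_2}{\tau^2}\right)+\langle w,Q^2\mu\rangle\ge\frac{\kappa\sigma^2}{10N}-\frac{Cp_2}{N}.$$

Let $\Psi_1$ be the first term of (7), and put $m_1=(p_2+\kappa\sigma^2)/N$. For small $\alpha_1$ these bounds and (8) give

$$\mathcal L\Psi_1\ge c_1m_1-C|\omega|,\qquad E\|\Psi_1\|^2\le Cm_1 .$$

Next let $\Psi_2=-\kappa QT_1/\sigma^2$, $s=1+p/\sigma^2$ and $s_0=2(1+\tau^2)$. Since $p_2+\kappa\sigma^2\le\lambda\sigma^2s$ and $\kappa\lambda\le\sigma^2$, we have $E\|\Psi_2\|^2\le\kappa s$. Also

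$$\mathcal L\Psi_2=\kappa\left(\frac{p}{\tau^2\sigma^2}-1\right)=\frac{\kappa s}{2\tau^2}-\frac{\kappa(s_0-s)}{2\tau^2}.$$

Suppose that $s<s_0$. If $|\omega|>\sigma$, then $\kappa\le|\omega|$ by (4). If $|\omega|\le\sigma$, then $N\le(s_0+1)\sigma^2$, so $\kappa\le(s_0+1)m_1$. Thus for all $s$,

$$\mathcal L\Psi_2\ge\frac{\kappa s}{2\tau^2}-C(m_1+|\omega|).$$

The lemma follows with $\alpha_2$ small and $m=m_1+\kappa s$. ∎

**Proof of Theorem 1(a).** On $E_n$, integration by parts gives

$$(ngb)^{-1}\sum_{|t_i|\le3}\Gamma(t_i)=\int_{-3}^3\Gamma+O(\eta_n),$$

uniformly over scalar or $L^2$-valued $\Gamma$ with bounded norm and Lipschitz constant on $[-3,3]$. Hence $\hat\beta_0$ and $\hat\beta_1$ exist for large $n$ and are $O(\eta_n)$. By (2), $ngba^2=4v/A$. So for any two weight functions $q$ and $\tilde q$, uniformly on $E_n$,

$$\sum q_i\Gamma(t_i)=\int q\Gamma+o(1),\qquad\frac v{a^2}\sum q_i\tilde q_i\to\frac A4\int q\tilde q,\qquad\max_i\frac{|q_i|}a\to0. \tag{9}$$

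Write $F_{x+bt}=F_x+btF_x^{(1)}+a\Gamma(t)$. Then $\Gamma(0)=\Gamma'(0)=0$, and $H=\Gamma''$ satisfies $\|H(t)\|\le1$. With $q=\varphi/I$, equations (5) and (9) give

$$\frac{\hat F-F_x}a=B+e_n+o(1),\qquad B=\frac1I\int WH,\qquad e_n=\frac1a\sum q_i\big(1(Y_i\le\cdot)-F_{X_i}\big). \tag{10}$$

By Lemma 1, $\|B\|\le1/5$. Given the design, $e_n$ has mean zero and

$$E\|e_n\|^2\le\frac{A^2}{4I^2}+o(1)=\frac4{25}+o(1).$$

The conditional risk on $E_n$ is therefore at most $a^2(1/5+o(1))$.

It remains to treat $E_n^c$. Each $F_z$ is within $L^2$ distance $\sqrt v$ of the unit step at its median. Functions $h_+,h_-,h_0$ with values in $\{0,1\}$ satisfy $|h_+-h_-|\le|h_++h_--2h_0|$. Hence

$$\|F_{z+1}-F_{z-1}\|\le\|F_{z+1}+F_{z-1}-2F_z\|+6\sqrt v\le\sqrt{v_1}+6\sqrt v .$$

Taylor's formula then gives $\|F_z^{(1)}\|\le\sqrt{v_1}+3\sqrt v$. So the conditional risk on $E_n^c$ is at most $v+(\sqrt{v_1}+3\sqrt v)^2(X_1-x)^2$. By the Cauchy–Schwarz inequality, this event contributes $O(1/n)=o(a^2)$. ∎

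**The submodels.** Let $V(G)=v$. On the mean-zero functions in $L^2(G)$ define

$$(Us)(y)=v^{-1/2}\int1(y'\le y)s(y')\,dG(y').$$

The operator $U$ maps into $L^2(dy)$, is injective and Hilbert–Schmidt, and satisfies $UU^*=Q$.

The functions $s-\int s\,dG$ with $s\in C_c^\infty$ are dense in its domain. Take a finite-dimensional space of such functions. By the singular value decomposition, it has an orthonormal basis $s_1,\dots,s_J$ with $Us_k=\sqrt{\ell_k}\,u_k$, where the $u_k$ are orthonormal in $L^2(dy)$ and $\ell_k>0$. If $P$ is the projection onto this space, then $UPU^*\to Q$ in trace norm as the spaces increase to a dense one. Hence

$$\sum\ell_k\uparrow1,\qquad\kappa_\ell\to\kappa(G). \tag{11}$$

Let $\tilde\varphi$ be the convolution of $\varphi$ with a smooth probability density supported near zero. Then $|\tilde\varphi''|\le1$ and $\tilde A=\int\tilde\varphi^2\le A$, and $\tilde\varphi(0)$ can be made arbitrarily close to one. For fixed $\beta>0$ put

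$$F_z=G+\frac a{2\sqrt\beta}\,\tilde\varphi\!\left(\frac{z-x}{\beta b}\right)\sum_k\theta_ku_k,\qquad|\theta|^2\le4\beta^5. \tag{12}$$

Then $\|F_z^{(2)}\|\le a/b^2=\sqrt{v_1}$, and

$$\frac{dF_z}{dG}=1+\frac a{2\sqrt\beta}\,\tilde\varphi\!\left(\frac{z-x}{\beta b}\right)\sum_k\frac{\theta_ks_k}{\sqrt{v\ell_k}}=1+O(a).$$

Each $|u_k|$ is bounded by a multiple of $\min(G,1-G)$, so $\|F_z-G\|_1=O(a)$. Thus (12) lies in $\mathcal F_\delta(G)$ for large $n$.

**Proof of Theorem 1(b).** In (12) take $\beta=1$ and $\theta_k=2\sqrt{\ell_k}\,\vartheta_k$, with independent random signs $\vartheta_k$. Condition on the design. Given the signs, $Y_i$ has $G$-density $1+c_i\sum_k\vartheta_ks_k$, where $c_i=a\tilde\varphi(t_i)/\sqrt v$. Put

$$\tilde c_i=\frac{c_i}{1-c_i^2},\qquad N_n=\sum c_i\tilde c_i,\qquad\hat\vartheta_k=\frac{\sum_i\tilde c_is_k(Y_i)}{1+N_n}.$$

For $h\in L^2(G)$ let $h_k=\int hs_k\,dG$. Then

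$$E\vartheta_kh(Y_i)=c_ih_k,\qquad Es_k(Y_i)h(Y_i)=h_k,\qquad Es_k(Y_j)h(Y_i)=c_ic_jh_k\quad(j\ne i).$$

It follows that $\vartheta_k-\hat\vartheta_k$ is orthogonal to every $h(Y_i)$. So $\hat\vartheta_k$ is the best predictor of $\vartheta_k$ among sums of functions of single observations. Its mean squared error is $1/(1+N_n)$.

If $\tilde F$ is linear with finite risk, then $\langle\tilde F-G,u_k\rangle$ is such a sum. By Bessel's inequality, the Bayes risk of $\tilde F$ is at least

$$a^2\tilde\varphi(0)^2\sum\ell_k\cdot E(1+N_n)^{-1}.$$

Finally $N_n\to4\tilde A/A\le4$ in probability. Use (11) and let $\tilde\varphi(0)\to1$. ∎

**Proof of Theorem 2.** *Lower bound on the risk.* In (12) the likelihood ratio against $\theta=0$ has the form $\prod_i(1+\theta'D_{ni})$. Under $\theta=0$ the vectors $D_{ni}$ are independent and identically distributed with mean zero, and are uniformly $O(a)$. Since $ngba^2=4v/A$,

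$$nE\,D_{n1}D_{n1}'\to(\tilde A/A)\operatorname{diag}(1/\ell_k).$$

So the model is locally asymptotically normal, and the noise covariance in the limit is at least $\operatorname{diag}\ell$.

By projection on the $u_k$, any estimator of $F_x$ yields an estimator $\hat\theta$, and its loss is at least $a^2\tilde\varphi(0)^2|\hat\theta-\theta|^2/(4\beta)$. Therefore

$$\liminf_n\frac{M_n(\mathcal F_\delta(G))}{\rho_n(v)}\ge\frac54\,\tilde\varphi(0)^2\,\beta^{-1}m_\ell(4\beta^5).$$

Take the supremum over $\beta$, apply Lemma 2 and (11), and let $\tilde\varphi(0)\to1$. This proves (3), and hence $\gamma\le C\kappa$.

*Upper bound on the risk.* Fix once and for all a smooth $\psi\ge0$ supported in $(-1,1)$, scaled so that $q=-\psi''$ satisfies $\frac A4\int q^2=\frac13$. Then $\tau=\int\psi$ is an absolute constant. Let $T=\hat F[q]/a$. Since $\int q=\int tq=0$, the argument for (10) gives

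$$T=\mu+\zeta_n+o(1),\qquad\mu=-\int\psi H,\qquad\|\mu\|\le\tau,$$

where $\zeta_n$ is defined as $e_n$ was, with the new weights.

First we relate $\mu$ to the bias. Write $B=-\|B\|u$ with $\|u\|=1$, and put $\Delta=1/5-\|B\|$. By Lemma 1,

$$\Delta=\frac1I\int\big(|W|+W\langle H,u\rangle\big)\ge c\int\psi\,(1+\langle H,u\rangle)=c\,(\tau-\langle\mu,u\rangle).$$

Also $\|\mu-\tau u\|^2\le2\tau(\tau-\langle\mu,u\rangle)$. Put $B'=B+\mu/(5\tau)=\Delta u+(\mu-\tau u)/(5\tau)$. It follows that

$$\tau^2-\|\mu\|^2\le C\Delta,\qquad\|B'\|^2\le C\Delta,\qquad\|B\|^2\le\frac1{25}-\frac\Delta5. \tag{13}$$

Second, we find the limit of the noise. Take any $\delta_n\to0$, any members of $\mathcal F_{\delta_n}(G)$ and any designs in $E_n$. Couple $Y_i$ with $Y_i'\sim G$ through the quantile transform. Then

$$E\|1(Y_i\le\cdot)-1(Y_i'\le\cdot)\|^2=\|F_{X_i}-G\|_1\le\delta_n .$$

So, up to errors that vanish in mean square, $e_n$ and $\zeta_n$ are weighted sums of independent copies of a centered random element with covariance $vQ$. By (9) and the Lindeberg theorem in Hilbert space, $(e_n,\zeta_n)$ converges in distribution to a centered Gaussian pair $(e,\zeta)$ with covariance

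$$\begin{pmatrix}4/25&\tau/5\\ \tau/5&1/3\end{pmatrix}\otimes Q.$$

The off-diagonal entry uses $\int q\varphi=-\int\psi\varphi''=\tau$. Moreover $E\|e_n\|^2\to4/25$.

Third, we improve the estimator in the limit model. We clone the Gaussian observation by adding artificial noise, a device found in Nemirovski (2000). Let $Z_1,Z_2,Z_3$ be independent $N(0,Q)$, independent of everything else, with average $\bar Z$. Put $\zeta_j=\zeta+Z_j-\bar Z$ and $T_j=\mu+\zeta_j$ for $j=1,2,3$. These $\zeta_j$ are independent $N(0,Q)$, and $E(e\mid\zeta_1,\zeta_2,\zeta_3)=\frac\tau5\sum_j\zeta_j$. By Lemma 3 and (13),

$$E\langle B+e,\Psi\rangle=\frac\tau5\mathcal L\Psi+\langle B',E\Psi\rangle\ge cm-C\Delta-C\sqrt{m\Delta}\ge c'm-C'\Delta .$$

Hence, for a small absolute constant $\alpha>0$,

$$E\|B+e-\alpha\Psi\|^2\le\frac15-\frac\Delta5-2\alpha(c'm-C'\Delta)+C\alpha^2m\le\frac15-c''\kappa. \tag{14}$$

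Multiply $\Psi$ by a Lipschitz cutoff which is one when $\max_j\|T_j\|\le L$ and zero when $\max_j\|T_j\|\ge2L$. The result $\Psi_L$ is bounded and Lipschitz. Since $\Psi$ grows polynomially, $E\|\Psi-\Psi_L\|^2\to0$ as $L\to\infty$, uniformly over $\|\mu\|\le\tau$. Fix $L$, depending on $Q$, so that (14) holds for $\Psi_L$ with $c''/2$ in place of $c''$. Define

$$\bar\Psi(t)=E\,\Psi_L(t+Z_1-\bar Z,\ t+Z_2-\bar Z,\ t+Z_3-\bar Z).$$

This is a nonrandom, bounded Lipschitz map. By Jensen's inequality,

$$E\|B+e-\alpha\bar\Psi(\mu+\zeta)\|^2\le\frac15-\frac{c''\kappa}2$$

for every pair $(B,\mu)$ arising as above.

Finally, define the estimator

$$\check F=\hat F-a\,\alpha\,\bar\Psi(T)\ \text{ on }E_n,\qquad\check F=\hat F\ \text{ on }E_n^c. \tag{15}$$

By Skorokhod's representation we may assume that $(e_n,\zeta_n)\to(e,\zeta)$ almost surely. Since second moments converge, $e_n\to e$ in mean square. Since $\bar\Psi$ is bounded and Lipschitz, $\bar\Psi(T)-\bar\Psi(\mu+\zeta)\to0$ in mean square, uniformly in $\mu$. So the conditional risk of $\check F$ on $E_n$ is at most $a^2(1/5-c''\kappa/2+o(1))$. The event $E_n^c$ contributes $O(1/n)$, as before. The sequences of radii $\delta_n$, distributions and designs were arbitrary, so $\gamma\ge c\kappa$. ∎

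**Proof of Theorem 3.** By Theorem 2 it suffices to evaluate $\kappa$. For $Y\sim G$, let $\Pi_G$ be the second-moment operator of $1(Y\le\cdot)-1(0\le\cdot)$. It is linear in $G$, has trace $E|Y|$, and dominates $V(G)Q$.

Let $k=\sup_{y>0}yP(|Y|>y)$. For $u\in L^2$ put $\bar u(y)=\int_0^y|u|$. Hardy's inequality gives

$$E\,\bar u(Y)^21(Y>0)\le2k\int_0^\infty|u(y)|\frac{\bar u(y)}y\,dy\le4k\int_0^\infty u^2 .$$

The negative half-line is the same, so $\|\Pi_G\|\le4k$. For symmetric $G$ we also have $E|Y|/2\le V(G)\le E|Y|$ and

$$V(G)^2\operatorname{tr}Q^2=2\iint_{y<z}G(y)^2(1-G(z))^2\,dy\,dz\ge\frac12\int_0^\infty z(1-G(z))^2dz. \tag{16}$$

(a) Uniformly in $\nu\in(1,2]$ and $y>0$, the Student distribution $S_\nu$ has $P(|Y|>y)\asymp(1+y)^{-\nu}$. Thus $V\asymp1/(\nu-1)$ and $\|\Pi_{S_\nu}\|\le C$, so $\lambda\le C(\nu-1)$. By (16), $\operatorname{tr}Q^2\ge c(\nu-1)$. Now apply (4).

(b) Suppose that $V_3=V_3(G)<\infty$, and let $\bar f$ be the supremum of the density $G'$. Then $\bar f^2\le\int|G'G''|\le(\bar fV_3)^{1/2}$, so $\bar f\le V_3^{1/3}$. The interquartile interval therefore has length at least $V_3^{-1/3}/2$. On its square, the kernel of $VQ$ is at least $1/16$. Hence $\lambda\ge(V^3V_3)^{-1/3}/32$, and (4) gives

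$$\kappa\ge\lambda^{3/2}\ge c\,(V^3V_3)^{-1/2}.$$

For the converse, let $\Phi$ be the standard normal distribution and take

$$G=(1-\varepsilon)\Phi+\varepsilon S_\nu,\qquad\nu=1+\varepsilon^3,\qquad0<\varepsilon\le1/2.$$

Then $V\asymp\varepsilon^{-2}$ and $V_3\le C$, so $V^3V_3\le C_0\varepsilon^{-6}$ for an absolute $C_0$. By (16), $V^2\operatorname{tr}Q^2\ge c/\varepsilon$. Also

$$\operatorname{tr}\Pi_{S_\nu}^3\le\|\Pi_{S_\nu}\|^2\operatorname{tr}\Pi_{S_\nu}\le C\varepsilon^{-3}.$$

The triangle inequality for the Schatten 3-norm gives $V^3\operatorname{tr}Q^3\le\operatorname{tr}\Pi_G^3\le C$. Therefore $\kappa\le C\varepsilon^3$.

Choose $\varepsilon^6=C_0/(v^3v_3)$, which is possible if $K=64C_0$. Rescale $G$ so that $V(G)=v$. Neither $\kappa$ nor $V^3V_3$ changes, so $V_3(G)\le v_3$ and $\kappa\le C(v^3v_3)^{-1/2}$. ∎

**Proof of Theorem 4.** The upper bounds are Theorem 1(a). The lower bound in (a) follows from that in (b), which we now prove. We move the submodel far into the tails, as is done in lower bounds for densities on the whole line (see Goldenshluger and Lepski, 2014).

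Fix $v'<v$ and $\nu\in(1,2]$. Let $G$ be $S_\nu$ rescaled to have mean absolute value $v'$. Let $G_0$ be centered normal with mean absolute value $(v-v')/2$. Compute $a$, $b$ and the $u_k$ from $G$ and $V(G)$. Put $L_n=\min(K_n,1/b)$ and $\varepsilon=L_nb^4$, so that $L_n\to\infty$ and $\varepsilon\to0$. Replace (12) by

$$F_z(y)=(1-\varepsilon)G_0(y)+\varepsilon G(\varepsilon y)+\frac a{2\sqrt\beta}\,\tilde\varphi\!\left(\frac{z-x}{\beta b}\right)\sum_k\theta_k\sqrt\varepsilon\,u_k(\varepsilon y),\qquad|\theta|^2\le4\beta^5 .$$

This is a two-component mixture. The second component has weight $\varepsilon$, and its density relative to $G(\varepsilon\,\cdot)$ is $1+O(a/\sqrt\varepsilon)=1+O(L_n^{-1/2})$. For large $n$ the model lies in the subclass, for the following reasons.

- The functions $\sqrt\varepsilon\,u_k(\varepsilon\,\cdot)$ are orthonormal, so the curvature bound is unchanged.
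- $V(F_z)\le\int|y|\,dF_z\le(v-v')/2+v'(1+o(1))\le v$.
- $F$ is infinitely differentiable and $V_3(F_z)=O(1)$. The derivatives listed in (b) are $O(1+a\sqrt\varepsilon\,b^{-4})=O(L_n^{1/2})=o(K_n)$.

Reveal to the statistician the component from which each observation was drawn. This can only lower the minimax risk. The likelihood ratio again has the form $\prod(1+\theta'D_{ni})$, now with $D_{ni}=O(L_n^{-1/2})$. The information matrix is unchanged, since the weight $\varepsilon$ cancels the factor $1/\varepsilon$ in the squared scores. The loss is bounded below as before.

The proof of (3) therefore bounds the minimax MISE below by $(1-C\kappa(G)+o(1))\rho_n(V(G))$. As $\nu\downarrow1$, $\kappa(G)\to0$ by Theorem 3(a). For $S_\nu$, the difference $E|Y|-V=\|S_\nu-1(0\le\cdot)\|^2$ stays bounded while $E|Y|\to\infty$. Hence $V(G)\to v'$. Letting $v'\uparrow v$ proves (a) and (b).

For (c), use the mixture in Theorem 3(b) with $V(G)=v'\in(v/2,v)$ and $V_3(G)\le v_3/2$. The functions $s_k$ and their derivatives are bounded, so in (12) we have $V_3(F_z)\to V_3(G)$ uniformly. Thus (12) lies in the subclass for large $n$. Apply the proof of (3) and let $v'\uparrow v$. ∎
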